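# Near-Optimal Decentralized Learning in Task Assignment Games from Accept/Reject Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated task assignment is studied for a mobile crowdsensing system with $K$ mobile units (MUs) and $N$ tasks per time slot, divided into $Z\ge2$ types. The MUs do not know their own costs, which are bounded and independent and identically distributed over time. In each slot, an MU may send one priced offer, and the platform accepts the cheapest offers for each type and pays the prices asked. We give an algorithm in which an MU observes only whether it was accepted and, if so, its own cost. Suppose that all MUs follow it, share a clock, and know $K$, the task list and the horizon $T$. Then the expected loss of social welfare, and the expected largest shortfall of any coalition over the whole horizon, are $\tilde O(\sqrt{\min\{K,N\}KZT})$. When all types have equally many tasks, this matches a lower bound for centralized controllers up to logarithmic factors, for every crowd size and horizon. No gap assumption is needed, and there is no additive term for coordination. If the platform also broadcasts cutoff prices, the same bound holds when the deviating coalition may change in every slot.

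## I. Introduction

In mobile crowdsensing (MCS), a platform (MCSP) buys measurements from mobile units (MUs) on behalf of data requesters. Simon, Ortiz, Saad and Klein [1] describe a light protocol for this market. The MCSP publishes its tasks, each MU answers with at most one offer naming a task type and a price, and the cheapest offers are accepted. An MU finds out what a task costs only by performing it. To keep MUs from being locked out by their own overestimates, [1] lets them occasionally sense for free.

The aim of [1] is an assignment that is stable, has maximum social welfare, and is learned quickly in a large crowd. This paper determines how quickly that can be done when the MUs choose their prices. Up to logarithmic factors, the protocol learns as fast in the worst case as a controller that sees every observation and dictates every assignment.

### A. Research Challenges

*1) Finding prices through rejections.* A rejection reveals one bit about one task type and wastes a slot. In a classical auction with accuracy $\epsilon$, an MU can be rejected on the order of $Z/\epsilon$ times. At the accuracy we need, one such auction would use up the entire regret budget.

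*2) Learning while competing.* When an MU revises an estimate and changes its task, it can start a chain of displacements. Restarting the auction after every revision is too expensive. Freezing the assignment for a long time leaves MUs on tasks they have misjudged.

### B. Related Works

The earlier work falls into three groups.

*Bandit learning in matching markets.* Decentralized learning without transfers is studied in [3] and [4], and centralized learning under fixed transfer rules in [5]. The algorithm of [1] adapts [3] to payments that are a fixed function of effort. The regret bound stated there is exponential in a power of $Z$, and its exponent in $T$ depends on the smallest utility gap. Under a fixed payment rule, stability also need not imply efficiency: an MU paid $1.1$ times its cost prefers the costlier of two equally valuable tasks. We therefore use stability with transfers [2], so our regret is not the per-MU regret of [1].

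For markets with transfers, the closest result is by Jagadeesan et al. [6]. They introduce Subset Instability and obtain the near-optimal rate $\tilde O(n^{3/2}\sqrt T)$ for one-to-one markets with $n$ agents. Their platform observes all rewards and sets all matches and transfers.

*Multi-player bandits.* Auctions are combined with confidence bounds in [7], and other decentralized schemes appear in [8], [9] and [10]. BEACON [11] reaches the centralized welfare rate $\tilde O(K\sqrt{ZT})$ for $K\le Z$. It elects a leader and sends estimates to it through deliberate collisions. Its bound on the communication cost, $\tilde O(K^2Z)$, falls below that rate only when $T$ is about $K^2Z$ or more. These models have no payments. In [11], colliding players all receive nothing, and our theorems do not cover that collision rule.

*Market dynamics without noise.* Our auctions descend from salary adjustment [12] and the auction algorithm [13]. Simple bargaining dynamics are known to converge to the core [14], [15]. Dobzinski, Nisan and Oren [16] analyze random proposals within a demand set, and we use their idea when cutoffs are public. Assadi [17] computes matchings by sampling edges, taking a union bound over dual solutions and reweighting violated edges. We adapt that idea to MUs that see neither the dual solution nor the violations.

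Finally, our induction bounds the estimation error of an assignment by a fraction of its suboptimality. This device comes from contextual bandits [18], [19].

### C. Contributions

We propose *multiscale auctions with free sensing* (MA-FS). Let $m=\min\{K,N\}$. The results assume the stationary model of Section II and that all MUs follow the algorithm.

- With accept/reject feedback alone, the welfare regret and the stable regret over the whole horizon are $\tilde O(\sqrt{mKZT})$. Divided by $K$, this is at most $\tilde O(\sqrt{ZT})$, the rate of one MU learning alone. There are no identities, leaders, shared random bits or exchanged estimates.
- With broadcast cutoff prices, the same bound holds for the instability summed slot by slot. For $K=N=Z$, this is the centralized rate of [6].
- With equally many tasks per type, no centralized controller does better by more than logarithmic factors, for any $K$, $N$, $Z\ge2$ and $T$.

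To our knowledge, these are the first decentralized guarantees for assignment games that match the centralized rate at every horizon. Section II gives the model, Section III the algorithm and Section IV the theorems. Section V concludes, and the proofs are in the appendices.

## II. System Model

There are $K$ MUs and $Z\ge2$ task types. In each slot $t=1,\dots,T$, there are $b_z\ge1$ tasks of type $z$, each worth $w_z\in[1/T,1]$. We write
$$N=\sum_z b_z,\qquad m=\min\{K,N\},\qquad d=KZ.$$

### A. Mobile Units

MU $k$'s cost for a task of type $z$ is a random variable in $[0,1]$ with unknown mean $c_{kz}$. The cost matrix is drawn independently in each slot from a fixed distribution. In each slot, an MU sends at most one offer $(z,P)$ with $P\ge0$. If accepted, it performs one task, observes its cost and has mean utility $P-c_{kz}$. Otherwise its utility is zero.

### B. Mobile Crowdsensing Platform

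For each type $z$, the MCSP discards the offers with $P>w_z$. It accepts the $b_z$ cheapest remaining offers, or all of them if there are fewer. Ties are broken by any fixed rule. We regard each type as the account of one data requester, which earns $w_z-P$ per accepted offer.

Unlike in [1], the price asked is the price paid. Deadlines are not modeled separately, but a penalty for lateness can be included in the cost.

### C. Available Information

The MUs know $K$, $T$, the slot number and the list $(b_z)$ with common labels for the types. We consider two kinds of feedback.

- **One-bit feedback.** An MU sees only whether its own offer was accepted and, if so, its own cost. It need not know $w_z$.
- **Cutoff feedback.** In addition, the values $w_z$ are public, and after each slot the MCSP broadcasts a cutoff for each type. The cutoff is the highest accepted price if all $b_z$ tasks were assigned, and $w_z$ otherwise. This is close to the broadcast used in [1].

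### D. Problem Formulation: Task Assignment Game

An *assignment* $y$ is a set of pairs $(k,z)$ that uses each MU at most once and each type $z$ at most $b_z$ times. Hence $|y|\le m$. For any function $f$ on pairs, let $f(y)=\sum_{(k,z)\in y}f_{kz}$. The surplus of a pair is $v_{kz}=w_z-c_{kz}$.

A *coalition* $\mathcal C$ is a set of MUs and types. Let $W(\mathcal C)$ be the maximum of $v(y)$ over assignments within $\mathcal C$. Let $U_t(\mathcal C)$ be the total mean utility of its members in slot $t$. An outcome is stable, that is, in the core, if $U_t(\mathcal C)\ge W(\mathcal C)$ for every $\mathcal C$.

**Definition 1.** The *stable regret* and the *slotwise stable regret* are
$$R(T)=\max_{\mathcal C}\sum_{t=1}^T\big[W(\mathcal C)-U_t(\mathcal C)\big],\qquad R^{\rm slot}(T)=\sum_{t=1}^T\max_{\mathcal C}\big[W(\mathcal C)-U_t(\mathcal C)\big].$$

Thus $R(T)$ is the most that a fully informed coalition could have gained by trading on its own from the start. For $b_z=1$, $R^{\rm slot}(T)$ is the cumulative Subset Instability of [6]. Payments cancel in the coalition of everyone, whose term is the social welfare regret $R^{\rm SW}(T)$. Each accepted offer contributes a number in $[-1,1]$ to $U_t(\mathcal C)$, so
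$$R^{\rm SW}(T)\le R(T)\le R^{\rm slot}(T)\le 2mT. \tag{1}$$

## III. Multiscale Auctions with Free Sensing

MA-FS starts with many short, coarse auctions and moves to fewer, longer and finer ones. A coarse auction cannot detect small gains from exploration, so the MUs give large discounts on types they have rarely performed. The discounts shrink as the auctions lengthen. In this way, poorly known pairs are tried while a mistake is still brief.

**Parameters.** Let $L=\lceil4\ln(2KZT)\rceil$ and $\tau=\lceil d/m\rceil$. If $T<256L^2\tau$, our bounds already follow from (1), and the MUs may stay silent. Otherwise:

- $H_*$ is the smallest power of two with $\tau H_*^2\ge T$.
- $H_0$ is the smallest power of two with $H_0^2\ge16LH_*$.

Since $H_*\ge16L$, we have $H_0\le H_*$. For $j=0,\dots,J=\log_2(H_*/H_0)$, put
$$H_j=2^jH_0,\qquad \beta_j=H_0^2/H_j^2 .$$
The free-sensing rate of type $z$ is $\rho_z=\min\{1/Z,\ b_z/(2K)\}$.

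**Prices.** Consider an auction in stage $j$, and write $H=H_j$. At its start, MU $k$ has $n_{kz}$ cost samples for type $z$, with mean $\hat c_{kz}$. It computes the index
$$\tilde c_{kz}=\frac1H\Big\lfloor H\Big(\big(\hat c_{kz}-\sqrt{L/n_{kz}}\big)^+-\beta_j\mathbb 1\{n_{kz}<H^2\}\Big)\Big\rfloor\in[-1,1], \tag{2}$$
where the positive part is zero if $n_{kz}=0$. The index stays fixed during the auction.

An offer for $z$ at *level* $\ell$ has nominal price $x=\tilde c_{kz}+\ell/H$. The price actually sent is
$$\varphi(x)=\begin{cases}x,&x>0,\\ (2+x)/(3T),&x\le0.\end{cases}$$
This price is positive and strictly increasing on the grid. It compares with $w_z$ exactly as $x$ does.

**Algorithm 1: MA-FS at MU $k$, stopped after $T$ slots.** Stage $j=0,\dots,J$ consists of $\tau H_*/H$ auctions with $H=H_j$. The last stage alone is longer than $T$ slots. Each auction runs as follows.

1. Compute (2), set $\ell=2H$, and hold no offer.
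2. Run $H$ *blocks* of $4H$ *steps* each. A step has two slots.
   - *Bidding slot.* Repeat the held offer, if there is one. Otherwise, unless retired, make a new offer by Rule 1 or Rule C below. Hold the offer if and only if it is accepted.
   - *Free slot.* Draw type $z$ with probability $\rho_z$, and no type with the remaining probability. If the drawn type currently has fewer than $H_0^2$ samples, offer it at price $0$. In all other cases, repeat the held offer, if any.
3. Under Rule 1, end each block with a probing round, and end the auction with a weight update.

Answers received in free slots and probing rounds change neither the held offer nor the level. A retired MU has level $0$ and skips the remaining bidding slots of that auction.

**Rule C (cutoff feedback).** A type is *plausible* at a level if the corresponding price is strictly below its cutoff from the previous bidding slot. At the start of an auction, $w_z$ is used as the cutoff. The MU moves to the highest level in $\{1,\dots,\ell\}$ that has a plausible type, and chooses such a type uniformly. If there is no such level, it retires.

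**Rule 1 (one-bit feedback).** The MU keeps weights $\omega_{kz}$, reset to $1$ at the start of each stage. It makes each new offer at its current level, for a type drawn independently from
$$\pi_{kz}=\frac{\omega_{kz}}{2\sum_{z'}\omega_{kz'}}+\frac1{2Z}.$$
After each rejection in a bidding slot, it lowers $\ell$ by one. It retires at $\ell=0$. It is therefore rejected in at most $2H$ bidding slots per auction, whatever the value of $Z$.

The weights are learned by probing. Put
$$h=\min\{2H,\,2ZL\},\qquad \nu=2H/Z+L.$$
Label the types with $\lceil\log_2Z\rceil$ bits. A probing round has one slot $(i,\sigma)$ for each bit position $i$ and each $\sigma\in\{0,1\}$. Every MU, retired or not, draws a type $\zeta$ and an integer $s\in\{1,\dots,h\}$ uniformly and independently.

- If it holds $\zeta$, it does not probe.
- Otherwise, let $i$ be the first bit in which $\zeta$ differs from its held type, with $i=1$ if it holds none. In slot $(i,\zeta_i)$, it sends an offer for $\zeta$ at level $\ell+s+1$.

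In the other slots of the round, it repeats its held offer, if any. A holder of $z$ leaves only in a slot $(i,1-z_i)$, and $z$ is probed only in slots $(i,z_i)$. Hence all holders of a type are present whenever it is probed.

If $S_{kz}$ of its probes for $z$ were accepted during the auction, the MU multiplies $\omega_{kz}$ by $1+S_{kz}/\nu$.

## IV. Convergence and Regret Bound Analysis

All constants in $O(\cdot)$ are absolute.

### A. Centralized Benchmark

A centralized controller sees all observed costs and chooses the assignment in each slot.

**Theorem 1.** *Let $Z\ge2$, and let $b_z=b$ and $w_z=1$ for all $z$. For all $K$, $b$, $T$ and every centralized controller, there are Bernoulli costs for which*
$$\mathbb E\,R^{\rm SW}(T)\ge2^{-10}\min\{mT,\ \sqrt{mKZT}\}.$$

*Proof.* See Appendix A, which follows the standard method of [20]. ∎

### B. Regret Bounds for MA-FS

**Theorem 2 (one-bit feedback).** *If all MUs run MA-FS with Rule 1, then for every instance of Section II,*
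$$\mathbb E\,R^{\rm SW}(T)\le\mathbb E\,R(T)=O\big(\sqrt{mKZT}\,\ln^2(2KZT)\big).$$

*Proof.* See Appendices B and C. ∎

**Theorem 3 (cutoff feedback).** *If all MUs run MA-FS with Rule C, then for every instance of Section II,*
$$\mathbb E\,R^{\rm slot}(T)=O\big(\sqrt{mKZT}\,\ln^2(2KZT)\big).$$

*Proof.* See Appendices B and D. ∎

Together with (1), both bounds match Theorem 1 up to a factor $O(L^2)$.

They also give convergence times. Under Rule 1, a horizon of $\tilde O(KZ/(m\epsilon^2))$ slots makes the expected largest core violation of the time-averaged utilities at most $\epsilon m$. When $N$ is at least a constant fraction of $K$, this horizon is $\tilde O(Z/\epsilon^2)$, so the crowd size enters only through logarithms. Under Rule C, the same holds for the outcome of a single uniformly chosen slot.

### C. Computational Complexity

An MU stores $O(Z)$ numbers, performs $O(Z)$ arithmetic operations per slot and sends at most one offer. The MCSP only selects the cheapest offers. No participant solves a matching problem.

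## V. Conclusion

One priced offer and one bit of feedback per slot suffice to learn an efficient assignment, with long-run payments close to the core, at the centralized minimax rate up to logarithmic factors. Public cutoffs give the same rate for slotwise stability.

The result has limits. It assumes that the MUs follow the algorithm, and we do not show that doing so is an equilibrium. The $\tilde O(\sqrt{ZT})$ rate per MU is an average over the crowd. The constants have not been optimized, and no simulations are reported. Whether one-bit feedback also allows slotwise stability at the optimal rate remains open.

## Appendix A: Proof of Theorem 1

Note that $d\ge2m$. Set
$$\theta=\frac m{16d}\le\frac1{32},\qquad \Delta=\frac18\min\Big\{1,\sqrt{d/(mT)}\Big\}.$$
Make each pair *good* independently with probability $\theta$. Costs are independent Bernoulli variables, with mean $1/2-\Delta$ for good pairs and $1/2$ for the others.

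Keep a good pair $(k,z)$ if $k$ has no other good pair and $z$ has fewer than $b$ others. By Markov's inequality, a good pair is dropped with probability at most $Z\theta+K\theta/b\le1/8$. The kept pairs form an assignment, which extends to one of size $m$. So the expected optimal welfare per slot is at least $m/2+\frac78\Delta\theta d$.

Let $n_e$ be the number of slots in which pair $e$ is assigned, and let $a_e=\mathbb E[n_e\mid e\text{ not good}]$. Then $\sum_ea_e\le mT/(1-\theta)\le\frac{32}{31}mT$. By the chain rule, the KL divergence between the laws of the history given that $e$ is not good and given that it is good is at most $4\Delta^2a_e$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_e\mathbb E[n_e\mid e\text{ good}]\le\sum_e\big(a_e+T\Delta\sqrt{2a_e}\big)\le\tfrac{16}{31}dT+\tfrac32T\Delta\sqrt{dmT}\le\tfrac34dT.$$
The controller's expected total welfare is therefore at most $mT/2+\frac34\Delta\theta dT$. Its regret, averaged over the instances, is at least $\Delta\theta dT/8=\Delta mT/128$. Some instance attains this value. ∎

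## Appendix B: From Auction Error to Regret

This appendix applies to both rules.

### 1. Conventions

Assume $T\ge256L^2\tau$, and put $Q=dH_*$. The definitions give
$$Q\le2\sqrt{mdT}\le3Q,\qquad m\tau H_*\le2Q,\qquad H_0^2\le64LH_*,$$
as well as $J+1\le L$, $2+2\log_2Z\le L$ and $9H_*\le T$. The goal is a bound of $O(L^2Q)$.

We let the block in progress at time $T$ run to its end. This adds at most $9H_*$ slots and changes either regret by $O(Q)$. There are then at most $2T$ slots and at most $T$ steps. From here on, $t$ counts steps. A complete stage $j$ has $\tau H_*$ blocks and $T_j=4\tau H_*H_j$ steps. Let $\mathcal T_j$ be the set of its steps that are performed.

We use one standard inequality repeatedly. Suppose $\xi_i\in\{0,1\}$ are adapted, with conditional means $\mu_i$. Then $\exp\sum_i(\mu_i/2-\xi_i)$ is a supermartingale, because $1-\mu(1-e^{-1})\le e^{-\mu/2}$. By Ville's inequality, with probability at least $1-e^{-L}$,
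$$\sum_{i\le n}\mu_i\le2\sum_{i\le n}\xi_i+2L\quad\text{for all }n. \tag{3}$$

### 2. Nominal payoffs

Let $V_{kz}=w_z-\tilde c_{kz}\le2$, and write $V_t$ for its value in step $t$. The *margin* of an offer at level $\ell$ is $V_{kz}-\ell/H$. In bidding and probing slots, the MCSP accepts the highest nonnegative margins.

List the margins accepted for $z$ in a bidding slot, padded with zeros to length $b_z$. Let $p_z$ be the smallest entry and $\Pi_z$ the sum. Since held offers are repeated, within an auction:

- $p_z$ and $\Pi_z$ never decrease, and $\sum_z\Pi_z\le2m$;
- every offer for $z$ rejected so far in a bidding slot has margin at most $p_z$.

Let $y_t$ be the assignment in the bidding slot of step $t$. Let $u_k(t)$ be MU $k$'s level divided by $H$ if it is accepted there, and zero otherwise. The *nominal payoffs* $u_k(t)$ and $\Pi_z(t)$ are nonnegative and sum to $V_t(y_t)$. Define
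$$D_t(y)=V_t(y)-\sum_{k\in y}u_k(t)-\sum_{z\in y}\Pi_z(t)\ \ge\ V_t(y)-V_t(y_t), \tag{4}$$
where the sums run over the MUs and the distinct types used by $y$. The *auction errors* of stage $j$ are
$$A_j=\max_y\sum_{t\in\mathcal T_j}D_t(y),\qquad \bar A_j=\sum_{t\in\mathcal T_j}\max_yD_t(y),\qquad 0\le A_j\le\bar A_j.$$

### 3. Estimates and free sensing

A free offer for $z$ competes with at most $b_z/2$ other free offers in expectation, and all remaining prices are positive. By Markov's inequality, it is accepted with probability at least $1/2$. Each pair has at most $H_0^2$ accepted free offers. So the total number $\Phi$ of free offers satisfies
$$\mathbb E\,\Phi\le2dH_0^2=O(LQ). \tag{5}$$

Consider two events.

- **(G1)** Every sample mean based on $n\le2T$ samples is within $\sqrt{L/n}$ of its expectation.
- **(G2)** Whenever a pair $(k,z)$ has $n<H_0^2$ samples after $s$ steps, $n+L\ge s\rho_z/4$.

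By Hoeffding's inequality, (G1) fails with probability at most $4dTe^{-2L}$. By (3), applied to the accepted free offers of each pair, (G2) fails with probability at most $de^{-L}$.

Let $o_t=V_t-v=c-\tilde c$ be the bias of the index. Consider a pair that had $n$ samples at the start of the current auction, in stage $j$. On (G1),
$$\beta_j\mathbb 1\{n<H_j^2\}\ \le\ o_t\ \le\ \beta_j\mathbb 1\{n<H_j^2\}+r(n)+1/H_j, \tag{6}$$
where $r(n)=\min\{1,2\sqrt{L/n}\}$. Put $B_j=\sum_{t\in\mathcal T_j}o_t(y_t)$ and $G_j=A_j+B_j$.

**Lemma 1.** *On (G1) and (G2), $\sum_jG_j\le3\sum_jA_j+O(L^2Q)$.*

*Proof.* Let $g(y)=\max_{y'}v(y')-v(y)$. By (4), every assignment $y$ satisfies
$$\sum_{t\in\mathcal T_j}V_t(y)\le\sum_{t\in\mathcal T_j}v(y_t)+G_j .$$
Taking $y$ optimal and using $V_t\ge v$ gives
$$\sum_{t\in\mathcal T_j}g(y_t)\le G_j. \tag{7}$$
For a completed stage $i$, let $M_i(y)$ count the pairs of $y$ with fewer than $H_i^2$ samples at its end. These pairs were discounted throughout stage $i$. The same inequality and (6) therefore give
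$$\beta_iM_i(y)\le g(y)+G_i/T_i\quad\text{for every }y. \tag{8}$$

We now bound $B_j$ term by term, using (6).

*Discounts and rounding.* An auction has $4H_j^2$ bidding slots. So a pair is accepted with a discount in at most $5H_j^2$ bidding slots of stage $j$. The discounts contribute at most $5dH_0^2=O(LQ)$. Rounding contributes at most $mT_j/H_j\le8Q$.

*Terms $r(n)$ with $n<H_0^2$.* Call their total in stage $j$ $F_j$. The very first auction contributes at most $4mH_0^2$. Any later auction has at most four times as many steps as its predecessor. Hence, if it starts after $s$ steps, each of its steps has $t\le5s$. By (G2),
$$r(n)\le\sqrt{8L/(n+L)}\le\sqrt{160L/(t\rho_z)}.$$
If $y$ has $m_z\le b_z$ pairs of type $z$, then
$$\sum_{(k,z)\in y}\rho_z^{-1/2}\le m\sqrt Z+\sqrt{2K}\sum_z\sqrt{m_z}\le3\sqrt{md}.$$
Summing over $t\le T$ gives $\sum_jF_j=O(LQ)$.

*Terms $r(n)$ with $H_{i-1}^2\le n<H_i^2$ for some $1\le i<j$.* Such a pair is counted in $M_i(y_t)$. Moreover,
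$$r(n)\le4\sqrt L/H_i\le\kappa_i\beta_i,\qquad\text{where }\kappa_i=H_i/(4H_*).$$
By (7) and (8), these terms contribute at most
$$\sum_{i<j}\kappa_i\big(G_j+T_jG_i/T_i\big)\le\tfrac14G_j+\kappa_j\sum_{i<j}G_i.$$
Here we used $\sum_{i<j}\kappa_i\le1/4$ and $\kappa_iT_j/T_i=\kappa_j$.

*The remaining terms $r(n)$.* These have $n\ge H_j^2/4$. They contribute at most $4\sqrt L\,mT_j/H_j=O(LQ)$.

Adding the four parts and rearranging gives
$$G_j\le\tfrac43\big(A_j+F_j+O(LQ)\big)+\tfrac43\kappa_j\sum_{i<j}G_i .$$
Since $\sum_j\kappa_j\le1/2$, iteration yields
$$\sum_jG_j\le\tfrac43e^{2/3}\sum_j\big(A_j+F_j+O(LQ)\big).$$
Finally, $\frac43e^{2/3}<3$, and there are at most $L$ stages. ∎

**Lemma 2.** *On (G1) and (G2), Rule 1 gives*
$$R(T)\le6\sum_jA_j+3\Phi+O(L^2Q),$$
*and Rule C gives*
$$R^{\rm slot}(T)\le8\sum_j\bar A_j+3\Phi+O(L^2Q).$$

*Proof.* Take an offer accepted in a bidding slot, with nominal price $x$ and bias $o\ge0$. Since $-x\le-\tilde c\le o$, we have $0\le\varphi(x)-x\le o+1/T$. So the MU's utility, the type's earning and their sum each fall short of the nominal value by at most $o+1/T$.

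Let $y_{\mathcal C}$ attain $W(\mathcal C)$. It does not depend on $t$. As $V_t\ge v$ and nominal payoffs are nonnegative, the shortfall of $\mathcal C$ in the bidding slot of step $t$ is at most
$$D_t(y_{\mathcal C})+o_t(y_t)+m/T.$$

In the following free slot, each free offer withdraws at most one held offer, adds at most one accepted offer and displaces at most one holder. The shortfall therefore grows by at most $3$ per free offer.

Under Rule 1, there are also at most $L^2\tau H_*$ probing slots, each with shortfall at most $2m$. Summing over all slots and applying Lemma 1 proves both claims. ∎

## Appendix C: Proof of Theorem 2

Fix a stage and write $H=H_j$. We may suppose that at the start of each auction, MU $k$ draws its types for all levels $2H,\dots,1$ in advance.

At the end of a block, let $\ell_k$ be its level. All its offers at higher levels have been rejected. Define the *violation*
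$$X_{kz}=\#\{\text{integers }i>\ell_k:\ V_{kz}-i/H>p_z\}.$$
Every counted level is below $2H$, and
$$V_{kz}\le p_z+(\ell_k+X_{kz}+1)/H. \tag{9}$$

### 1. Violations are small under the proposal distribution

**Lemma 3.** *At the end of each block, $\mathbb E\sum_{k,z}\pi_{kz}X_{kz}\le3mL$.*

*Proof.* Condition on the history before the auction, which fixes $V$ and $\pi$. At most $m$ coordinates of $p=(p_z)$ are nonzero, and each has at most $2H$ possible nonzero values. So $p$ lies in a fixed set $\mathcal P$ of size at most $(1+2ZH)^m\le e^{mL}$.

Fix any $p\in\mathcal P$. Call level $i$ a *hit* for MU $k$ if the type $z$ drawn for that level satisfies $V_{kz}-i/H>p_z$. Let $\gamma_{ki}(p)$ be the probability of this event. Let $I_k(p)$ indicate that $k$ has a hit, and put
$$\Lambda_k(p)=\sum_{i=1}^{2H}\gamma_{ki}(p)\,\mathbb 1\{\text{no hit above level }i\},\qquad Y(p)=\sum_k\big(\Lambda_k(p)/2-I_k(p)\big).$$
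Apply the supermartingale behind (3) to the indicators of each MU's first hit, reading the levels downwards. This gives $\mathbb E\,e^{Y(p)}\le1$, and hence $\mathbb E\max_{p\in\mathcal P}Y(p)\le mL$.

Now take the actual vector $p$. A rejected offer is not a hit. Therefore $\sum_z\pi_{kz}X_{kz}\le\Lambda_k(p)$, and $I_k(p)=0$ for every retired MU.

An MU that has not retired was accepted in more than $2H$ of the first $4H$ bidding slots. There are thus at most $2m$ such MUs. It follows that
$$\sum_{k,z}\pi_{kz}X_{kz}\le4m+2\max_{p\in\mathcal P}Y(p).$$
Taking expectations and using $L\ge4$ proves the lemma. ∎

### 2. What a probe measures

Fix a probing round. Let $p'_z\ge p_z$ be the $b_z$-th largest number among the padded held margins of $z$ and the margins of all probes for $z$ in this round. Let $p'_{z,-k}\le p'_z$ be the same quantity with MU $k$'s probe left out.

If $k$ holds $z$, put $X'_{kz}=0$. Otherwise, define $X'_{kz}$ as $X_{kz}$, with $p'_{z,-k}$ in place of $p_z$. Then $X'_{kz}\le X_{kz}$.

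Condition on the past and on the other MUs' draws in this round. Let $\mu_{kz}$ be the probability that $k$ probes $z$ and is accepted. Then
$$\frac{\min\{h,\,(X'_{kz}-1)^+\}}{Zh}\ \le\ \mu_{kz}\ \le\ \frac{X_{kz}}{Zh}. \tag{10}$$
For the lower bound, if $s+1\le X'_{kz}$, the probe's margin exceeds $p'_{z,-k}$ and it is accepted. For the upper bound, all holders are present, so acceptance requires a margin of at least $p_z$. This forces $s\le X_{kz}$.

**Lemma 4.** *Let $\zeta_k$ be the type drawn by MU $k$ in the round. For every assignment $y$,*
$$V(y)\le\sum_{k\in y}\frac{\ell_k}H+\sum_{z\in y}\Pi_z+\frac1H\Big[\sum_{(k,z)\in y}(X'_{kz}+1)+\sum_{k=1}^KX_{k\zeta_k}\Big].$$

*Proof.* Fix a type $z$ used by $y$, with padded held margins $q_1,\dots,q_{b_z}$. Let $(k,z)\in y$. If $k$ holds $z$, then $V_{kz}-\ell_k/H$ is its own entry in this list. Otherwise, as in (9), it is at most $p'_z+(X'_{kz}+1)/H$.

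Apart from the terms $(X'_{kz}+1)/H$, these bounds sum to at most
$$\sum_i\max\{q_i,p'_z\}\le\Pi_z+n(p'_z-p_z),\qquad n=\#\{i:q_i<p'_z\}.$$
By the definition of $p'_z$, at least $n$ probes for $z$ have margin at least $p'_z$. By (9), the margin of a probe by MU $k$ exceeds $p_z$ by at most $X_{kz}/H$. Hence
$$n(p'_z-p_z)\le\sum_{k:\,\zeta_k=z}X_{kz}/H.$$
Summing over $z$ proves the lemma. ∎

### 3. The weights control every fixed assignment

We need three more events, each required in all stages.

- **(G3)** For every pair, (3) holds for its accepted probes in the stage, with the means $\mu_{kz}$.
- **(G4)** No MU draws the same probe type more than $\nu$ times in one auction.
- **(G5)** In every list drawn in advance, any $2ZL$ consecutive levels contain every type.

Event (G3) fails with probability at most $dTe^{-L}$. The same holds for (G4), since a binomial variable with mean $H/Z$ exceeds $2H/Z+L$ with probability at most $e^{-L}$. Since $\pi_{kz}\ge1/(2Z)$, (G5) fails with probability at most $dT^2e^{-L}$. So the intersection $\mathcal G$ of (G1)–(G5) fails with probability at most $8dT^2e^{-L}\le1/T$.

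Work on $\mathcal G$. Type $z$ was not drawn at any level counted by $X_{kz}$, because the offers at those levels were rejected. By (G5), $X_{kz}\le h$.

Index the auctions of the stage by $a$, and put
$$\Sigma_k=\sum_a\sum_z\pi_{kz,a}S_{kz,a}.$$
If the last auction is cut short, apply its weight update to the probes made so far. By (G4), $S_{kz,a}/\nu\le1$, and $x/2\le\ln(1+x)\le x$ on $[0,1]$. The final weights therefore satisfy
$$\frac1{2\nu}\sum_aS_{kz,a}\le\ln\omega_{kz}\le\ln\sum_{z'}\omega_{kz'}\le\ln Z+\frac{2\Sigma_k}{\nu}.$$
Also, $Zh\nu=2Hh+ZhL\le6HZL$. Combining these facts with (G3) and (10), every pair satisfies
$$\sum_{\rm rounds}(X'_{kz}-1)\le Zh\,(4\nu\ln Z+2L+8\Sigma_k)\le7HZL^2+8Zh\,\Sigma_k. \tag{11}$$

Next we pass from the end of a block to its $4H$ steps. Levels only fall, so $u_k(t)\ge\ell_k/H$ unless $k$ is rejected in the bidding slot of step $t$. An MU has at most $2H$ such rejections per auction, and each costs at most $2$. For the MUs of $y$, this totals at most $4mH$ per auction.

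Each $\Pi_z$ is nondecreasing and their sum is at most $2m$. By telescoping, replacing $\Pi_z(t)$ by its value at the end of the block costs at most $8mH$ per auction.

Lemma 4 and (11) now give, for all $y$ at once,
$$\sum_{t\in\mathcal T_j}D_t(y)\le20m\tau H_*+28mHZL^2+32Zh\sum_{k=1}^K\Sigma_k+4\sum_{\rm rounds}\sum_{k=1}^KX_{k\zeta_k}.$$
The right side is nonnegative and does not depend on $y$. So its unconditional expectation bounds $\mathbb E[A_j\mathbb 1_{\mathcal G}]$.

By the upper bound in (10) and Lemma 3, each round contributes at most $3mL$ to $Zh\,\mathbb E\sum_k\Sigma_k$. Since $\zeta_k$ is uniform and $\pi_{kz}\ge1/(2Z)$, each round has $\mathbb E\sum_kX_{k\zeta_k}\le6mL$. There are at most $\tau H_*$ rounds in the stage, so
$$\mathbb E[A_j\mathbb 1_{\mathcal G}]=O(LQ+mH_jZL^2).$$

Finally, $\sum_jmH_jZ\le2mZH_*\le2Q$, and therefore $\sum_j\mathbb E[A_j\mathbb 1_{\mathcal G}]=O(L^2Q)$. Lemma 2 and (5) bound the expected regret on $\mathcal G$ by $O(L^2Q)$. By (1), the complement of $\mathcal G$ contributes at most $2m$. ∎

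## Appendix D: Proof of Theorem 3

Fix an auction with parameter $H$. A type is plausible at level $i$ exactly when $V_{kz}-i/H>p_z$. Plausible sets only shrink, and an MU leaves a level only when its plausible set is empty. Together with $V_{kz}\le2$, this shows that in every bidding slot,
$$V_{kz}\le p_z+(\ell_k+1)/H\quad\text{for all }k,z.$$
Let $e_t$ be the number of offers rejected in the bidding slot of step $t$. Since $\Pi_z\ge b_zp_z$,
$$\max_yD_t(y)\le m/H+2\min\{m,e_t\}. \tag{12}$$

*Accepted new offers.* Let $b'_z$ be the final number of holders of $z$, so that $\sum_zb'_z\le m$. Group the bidding slots by the value of $p_z$ just before the slot. There are at most $2H+1$ groups.

Within a group, every new offer for $z$ has margin above that value. Once accepted, it stays accepted until $p_z$ rises. So at most $b'_z$ new offers are accepted before the group's last slot, and at most $b'_z$ in that slot. In total, at most $6mH$ new offers are accepted in the auction.

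*Crowded and open offers.* Consider an MU about to make a new offer. Condition on the past and on the other MUs' offers in this slot. Call a plausible type $z$ *closed* if at least $b_z$ of those offers for $z$ have a price no higher than this MU would ask. A closed type is implausible for this MU at this level from then on.

Call the new offer *crowded* if at least half of the plausible types are closed, and *open* otherwise. After a crowded offer, the plausible set at that level is at most half as large. So each MU makes at most $2H(1+\log_2Z)\le HL$ crowded offers.

An open offer is accepted with conditional probability at least $1/2$. The number $\Psi$ of open offers therefore satisfies $\mathbb E\,\Psi\le12mH$.

*Rejections.* The first $2HL$ steps contribute at most $2mHL$ to $\sum_t\min\{m,e_t\}$. An MU that still bids in step $2HL$ has by then made at least $HL$ offers that were open or repeated a held offer. There are at most $2mHL$ repeats in those steps. So at most $2m+\Psi/(HL)$ MUs are still bidding.

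Each of these MUs has at most one held offer and at most $HL$ crowded offers to come, and every offer is rejected at most once. Hence
$$\sum_t\min\{m,e_t\}\le2mHL+(HL+1)\Big(2m+\frac\Psi{HL}\Big)+\Psi\le6mHL+3\Psi.$$

Summing (12) over the at most $4H^2$ steps of the auction gives $O(mHL)$ in expectation. A stage has $\tau H_*/H$ auctions, so $\mathbb E\,\bar A_j=O(LQ)$. Events (G1) and (G2) fail with total probability at most $1/T$. Lemma 2, (5) and (1) now give $\mathbb E\,R^{\rm slot}(T)=O(L^2Q)$. ∎
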